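# A short proof of the 7.4% bound for linear rules estimating a bounded normal mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a univariate normal mean lies in $[-m,m]$, that the variance is one, and that the loss is squared error. Let $\Gamma$ consist of the symmetric unimodal priors on this interval. Vidakovic and DasGupta (1992) found that the linear $\Gamma$-minimax risk exceeds the unrestricted $\Gamma$-minimax risk by at most 7.4%, whatever the value of $m$. Their argument combines several information inequalities with a numerical search for least favorable priors at a list of values of $m$. We prove the same bound for every $m>0$ from one elementary inequality for two explicit families of priors. No optimization is required. The only integrals to be evaluated numerically are two constants that do not depend on $m$. Each is bounded by a sum of nineteen terms with a proved error estimate.

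**Key Words:** bounded normal mean, Gamma minimax, linear rule, Fisher information, log-concavity.

**AMS subject classification:** 62C20

## 1 Introduction

A linear rule is a reasonable substitute for an optimal one when its excess risk is known to be small. The risk of the linear rule is usually easy to find, so the work lies in bounding the optimal risk from below. We give a short way of doing this in the model

$$
\left\{\begin{array}{l}
X\mid\theta\sim\mathcal N(\theta,1),\\
\theta\sim\Pi\in\Gamma,\ \text{the class of symmetric unimodal distributions on }[-m,m],\\
L(\theta,\delta)=(\theta-\delta)^2 .
\end{array}\right. \tag{1}
$$

Write $r(\Pi,\delta)$ for the Bayes risk of a rule $\delta$, and $r(\Pi)=\inf_\delta r(\Pi,\delta)$. Define

$$
r_\Gamma=\inf_{\delta}\sup_{\Pi\in\Gamma}r(\Pi,\delta),\qquad
r_L=\inf_{\delta\ \text{linear}}\ \sup_{\Pi\in\Gamma}r(\Pi,\delta),\qquad
\rho(m)=\frac{r_L}{r_\Gamma}.
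$$

When all priors on $[-m,m]$ are allowed, Donoho, Liu and MacGibbon (1990) bound the corresponding ratio by 1.25. For that class, Montiel Olea and Zubova (2026) give an algorithm with approximation guarantees, and Young (2026) gives analytic lower bounds on the minimax risk. For model (1), the main result of Vidakovic and DasGupta (1992, Theorem 3.7) is

$$
\rho(m)\le 1.074\quad\text{for all } m>0. \tag{2}
$$

Theirs is the only argument for (2) that we know. They show that the statistical game has a value and that the least favorable prior is a finite mixture of uniforms. They use Chentsov's inequality for small $m$ and the Borovkov–Sakhanienko inequality for large $m$. Between $m=1.2$ and $m=10$ they rely on Bayes risks computed at selected values of $m$, most of them after a numerical optimization of the prior. Their report does not estimate the quadrature error or the behavior between those values. Since they find $\rho(3.75)\approx1.0730$, any proof of (2) has only about 0.1% to spare.

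Our proof keeps the shape of the prior near the endpoints fixed as $m$ varies. The marginal density then consists of two smoothed edges that move apart without changing form. We bound its Fisher information by the information of a single edge, which is a constant, minus an overlap term available in closed form. The dependence on $m$ is thus explicit, and whole intervals can be checked by concavity. The minimax theorem, the structure of least favorable priors, and the two inequalities just named are not needed. Some arithmetic remains, and it is displayed below.

Three ingredients come from Vidakovic and DasGupta: the calculation in Section 2, the use of the Brown identity here, and the idea of mixing two uniforms. Their Table 3 also suggested our constants $5/2$ and $3/10$. None of their results or computed values is assumed.

Section 2 treats the linear rule. Section 3 proves the bound on the Bayes risk and deduces (2). The Appendix states two classical facts about Fisher information and verifies the properties of the two edges.

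## 2 Linear Γ-minimax risk

**Theorem 2.1** *Under model (1), $r_L\le m^2/(m^2+3)$.*

**Proof:** Each $\Pi\in\Gamma$ is a mixture of uniform distributions on intervals $[-z,z]$ with $0\le z\le m$, so $E\theta^2\le m^2/3$. Hence

$$
r(\Pi,aX)=a^2+(1-a)^2E\theta^2\le a^2+(1-a)^2m^2/3 .
$$

Take $a=m^2/(m^2+3)$. □

## 3 Lower bounds on the Γ-minimax risk

Since $r_\Gamma\ge r(\Pi)$ for every $\Pi\in\Gamma$, one good prior for each $m$ is enough. We use two cases throughout:

$$
c=0\ \text{ with } m>0,\qquad\qquad c=\tfrac3{10}\ \text{ with } m\ge3 . \tag{3}
$$

Let $S$ equal $5/2$ with probability $c$ and $0$ otherwise, and put $b=ES$. Thus $b=0$ or $b=3/4$. Let $\Pi_{c,m}\in\Gamma$ have the density

$$
\frac{(1-c)\,\mathbf 1(|\theta|\le m)+c\,\mathbf 1(|\theta|\le m-\frac52)}{2(m-b)} .
$$

For $c=0$ this is the uniform prior. With $\phi$ and $\Phi$ the standard normal density and cdf, the smoothed edge and its information are

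$$
G(t)=(1-c)\Phi(t)+c\,\Phi(t-\tfrac52),\qquad g=G',\qquad A_c=\int_{-\infty}^\infty\frac{g(t)^2}{G(t)}\,dt .
$$

The following two facts do not involve $m$. They are proved in the Appendix.

**Theorem 3.1** *(i) For $c=0$ and $c=3/10$, the function $h=g/G$ is nonincreasing on $\mathbf R$.*

*(ii) $A_0<0.904$ and $A_{3/10}<0.702$.*

The next theorem is the main step.

**Theorem 3.2** *In both cases of (3),*

$$
1-r(\Pi_{c,m})\le\frac{A_c-C_c(m)}{m-b}, \tag{4}
$$

*where*

$$
C_c(m)=\frac{(1-c)^2e^{-m^2}+2c(1-c)\,e^{-(m-5/4)^2}+c^2e^{-(m-5/2)^2}}{2\sqrt\pi}.
$$

**Proof:** Put $a=m-S>0$. The marginal density of $X$ is $f/(2(m-b))$, where

$$
f(x)=E[\Phi(a-x)-\Phi(-a-x)]=G(m-x)-[1-G(m+x)].
$$

The function $f$ is even, takes values in $(0,1)$, and decreases strictly to $0$ on $(0,\infty)$. By the Brown identity (10),

$$
1-r(\Pi_{c,m})=\frac1{m-b}\int_0^\infty\frac{(f')^2}{f}\,dx .
$$

We first show that $f$ is no steeper than $G$ at the same height. The normal hazard rate

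$$
\lambda(x)=\frac{\phi(x)}{\Phi(-x)}=\Big(\int_0^\infty e^{-xu-u^2/2}\,du\Big)^{-1}
$$

is increasing. Thus $\phi(x-a)\le\lambda(x)\Phi(a-x)$ and $\phi(x+a)\ge\lambda(x)\Phi(-a-x)$. Taking expectations over $S$ gives

$$
h(m-x)\le\lambda(x)\le\frac{g(m+x)}{1-G(m+x)} .
$$

Therefore, for $x>0$,

$$
-f'(x)=g(m-x)-g(m+x)\le h(m-x)f(x)\le h\big(G^{-1}(f(x))\big)f(x). \tag{5}
$$

The last step holds because $f(x)<G(m-x)$ and $h$ is nonincreasing.

Now write $1/f=(1-f)/f+1$. By (5) and the successive substitutions $u=f(x)$ and $u=G(t)$,

$$
\int_0^\infty(f')^2\,\frac{1-f}{f}\,dx
\le\int_0^1h(G^{-1}(u))(1-u)\,du
=A_c-\int_{-\infty}^\infty g^2\,dt .
$$

The remaining part is found by expanding the square:

$$
\int_0^\infty(f')^2\,dx=\int_{-\infty}^\infty g^2\,dt-\int_{-\infty}^\infty g(m-x)g(m+x)\,dx .
$$

The last integral is $(g*g)(2m)$, which equals $C_c(m)$ because $\phi*\phi$ is the $\mathcal N(0,2)$ density. Adding the two displays proves (4). □

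To compare (4) with Theorem 2.1, set

$$
\kappa=\frac1{1.074},\qquad T_b(m)=(m-b)\Big(1-\frac{\kappa m^2}{m^2+3}\Big).
$$

Then $\rho(m)<1.074$ whenever, in one of the cases (3),

$$
T_b(m)+C_c(m)>A_c . \tag{6}
$$

We will use the derivatives

$$
T_b'(m)=1-\kappa-3\kappa\,\frac{m^2-2bm-3}{(m^2+3)^2},\qquad
T_b''(m)=6\kappa\,\frac{m(m^2-3bm-9)+3b}{(m^2+3)^3}. \tag{7}
$$

### 3.1 Small $m$

Let $0<m<\sqrt3$. This range reduces to its right endpoint by scaling. Write $X_m$ for the observation under the uniform prior on $[-m,m]$. By (10), its Fisher information is $\mathcal I(X_m)=1-r(\Pi_{0,m})$. From (4),

$$
\mathcal I(X_{\sqrt3})\le\frac{0.904-e^{-3}/(2\sqrt\pi)}{\sqrt3}<\frac{0.89}{\sqrt3}<\frac{16}{31}.
$$

Put $s=m^2/3$. Then $X_m$ has the distribution of $\sqrt s\,X_{\sqrt3}+\sqrt{1-s}\,Z$, where $Z$ is an independent standard normal variable. Stam's inequality (11) gives

$$
\frac1{\mathcal I(X_m)}\ge\frac{31}{16}\,s+(1-s)=1+\frac{m^2}{3.2}.
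$$

Hence $r_\Gamma\ge m^2/(m^2+3.2)$, and $\rho(m)\le3.2/3<1.074$.

### 3.2 Moderate $m$

Let $\sqrt3\le m\le3$, and again take $c=0$. By (7), $T_0$ is concave on this interval. At the endpoints,

$$
T_0(\sqrt3)=\sqrt3\,(1-\kappa/2)>0.925,\qquad T_0(3)=3(1-3\kappa/4)>0.905 .
$$

Both values exceed $A_0$, so (6) holds throughout.

### 3.3 Large $m$

Let $m\ge3$. Take $c=3/10$ and write $T=T_{3/4}$. With $u=m-5/2$ and $v=m-5/4$,

$$
C_{3/10}(m)\ge K(m):=\frac{0.09\,e^{-u^2}+0.42\,e^{-v^2}}{2\sqrt\pi}.
$$

It suffices to prove that $T+K>0.702$.

The function $K$ is convex on $[3,\infty)$. Indeed,

$$
2\sqrt\pi\,K''=0.09(4u^2-2)e^{-u^2}+0.42(4v^2-2)e^{-v^2}.
$$

Both terms are positive for $m\ge3.25$. For $3\le m\le3.25$ their sum is at least $-0.09e^{-1/4}+4.2e^{-4}>0$. So $K$ lies above its tangents at $3.25$ and $3.75$. With coefficients rounded to six decimals, these are

$$
\ell_1(m)=0.016636-0.030379\,(m-3.25),\qquad
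\ell_2(m)=0.005550-0.014448\,(m-3.75).
$$

On $[3,4.1]$ we have $m^2-\frac94m-9<-1$, so $T$ is concave there by (7). It is therefore enough to check $T+\ell_1$ at the ends of $[3,3.5]$ and $T+\ell_2$ at the ends of $[3.5,4.1]$. Table 1 shows that all four values exceed $0.702$.

**Table 1:** Endpoint values, rounded down

| $m$ | $i$ | $T(m)$ | $\ell_i(m)$ | Sum |
|---|---|---|---|---|
| 3 | 1 | 0.67877 | 0.02423 | 0.70300 |
| 3.5 | 1 | 0.69318 | 0.00904 | 0.70222 |
| 3.5 | 2 | 0.69318 | 0.00916 | 0.70234 |
| 4.1 | 2 | 0.70318 | 0.00049 | 0.70367 |

For $m\ge4.1$ we have

$$
m^2-\tfrac32m-3\le m^2-9\le\frac{(m^2+3)^2}{48},
$$

where the second inequality is $(m^2-21)^2\ge0$. Thus $T'\ge1-\frac{17}{16}\kappa>0$ by (7), and $T(m)\ge T(4.1)>0.702$. This proves (6) for every $m\ge3$.

The three ranges together establish the result of Vidakovic and DasGupta.

**Theorem 3.3** *Under model (1), $\rho(m)<1.074$ for every $m>0$.*

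**Remark 3.1** *Comparing slopes at equal heights and then integrating over the height is a device familiar from rearrangement inequalities. Applied to the whole of $(f')^2/f$, it gives (4) without the term $C_c(m)$, which is too weak near $m=3.5$. Computing $\int(f')^2$ exactly recovers the accuracy needed.*

## 4 Appendix

### 4.1 The Brown identity and Stam's inequality

Let $p(x)=\int\phi(x-s)\,\mu(ds)$, where $\mu$ is a nonzero measure with a bounded density. Differentiating under the integral shows that the probability distribution $\phi(x-s)\mu(ds)/p(x)$ has variance

$$
1+(\log p)''(x). \tag{8}
$$

For a random variable $Y$ with a smooth positive density $p$, the Fisher information is

$$
\mathcal I(Y)=\int\frac{(p')^2}{p}\,dx . \tag{9}
$$

It satisfies $\mathcal I(\alpha Y)=\mathcal I(Y)/\alpha^2$, and it equals one for a standard normal variable.

If $\mu=\Pi$ is one of our priors, then (8) is the posterior variance. Integrating it against $p$ and using $\int p''=0$ gives the identity of Brown (1971),

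$$
r(\Pi)=1-\mathcal I(X). \tag{10}
$$

The inequality of Stam (1959) states that, for independent $Y_1$ and $Y_2$ with smooth positive densities and finite Fisher information,

$$
\frac1{\mathcal I(Y_1+Y_2)}\ge\frac1{\mathcal I(Y_1)}+\frac1{\mathcal I(Y_2)}. \tag{11}
$$

### 4.2 Proof of Theorem 3.1 (i)

We must show that $g'G\le g^2$. This is clear wherever $g'\le0$. It also holds at $t$ if $g$ is log-concave on $(-\infty,t]$, by the standard argument

$$
\frac{g'(t)}{g(t)}\,G(t)\le\int_{-\infty}^t\frac{g'(s)}{g(s)}\,g(s)\,ds=g(t).
$$

This settles $c=0$.

For $c=3/10$, write $g=0.7\,\phi\,(1+w)$ with $w(t)=\frac37e^{5t/2-25/8}$. For $t\le1/2$,

$$
(\log g)''=-1+\frac{25}4\,\frac{w}{(1+w)^2}\le-1+\frac{75}{28}e^{-15/8}<0 .
$$

For $t\ge1/2$ we claim that

$$
g'(t)=0.7\,\phi(t)\big[(\tfrac52-t)w(t)-t\big]<0 .
$$

Only $t<5/2$ needs checking. The logarithmic derivative of $(\frac52-t)w(t)/t$ is

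$$
\frac52\Big(1-\frac1{t(\frac52-t)}\Big),
$$

which is positive on $(\frac12,2)$ and negative on $(2,\frac52)$. The maximum of that function on $[\frac12,\frac52)$ is therefore its value at $t=2$, namely $\frac3{28}e^{15/8}<1$. □

### 4.3 Proof of Theorem 3.1 (ii)

Put $F=g^2/G$. We apply the trapezoidal rule with step $1/2$. Table 2 lists the terms with $-4\le t\le5$. They require only the values of $\phi$ and $\Phi$ at multiples of $1/2$.

**Table 2:** Values of $10^5F(t)$, rounded up

| $t$ | $c=0$ | $c=3/10$ | $t$ | $c=0$ | $c=3/10$ |
|---|---|---|---|---|---|
| −4 | 57 | 40 | 1 | 6960 | 7121 |
| −3.5 | 328 | 230 | 1.5 | 1798 | 3803 |
| −3 | 1456 | 1019 | 2 | 299 | 2649 |
| −2.5 | 4948 | 3464 | 2.5 | 31 | 2059 |
| −2 | 12814 | 8971 | 3 | 2 | 1304 |
| −1.5 | 25110 | 17589 | 3.5 | 1 | 563 |
| −1 | 36904 | 25897 | 4 | 1 | 155 |
| −0.5 | 40174 | 28373 | 4.5 | 1 | 27 |
| 0 | 31831 | 23007 | 5 | 1 | 3 |
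| 0.5 | 17926 | 14054 | **Total** | **180642** | **140328** |

*The omitted terms.* For $t\le-4.5$ we have $g(t)\le\phi(t)$ and $h(t)\le\lambda(|t|+\frac52)$. The bound $\lambda(x)\le x+1/x$ for $x>0$ (Gordon (1941)) then gives $F(t)\le(|t|+3)\phi(t)$. For $t\ge5.5$ we have $G(t)\ge\frac12$, so $F(t)\le2\phi(t-\frac52)^2$. In particular, $A_c$ is finite and $F(t)\to0$ as $|t|\to\infty$.

At $t=-4.5$ and $t=5.5$ these two bounds are below $1.2\cdot10^{-4}$ and $4\cdot10^{-5}$, respectively. Each decreases by a factor of more than ten at every further step. So the omitted terms total less than $2\cdot10^{-4}$, and

$$
\frac12\sum_{k\in\mathbf Z}F(k/2)<
\begin{cases}0.90331,& c=0,\\ 0.70174,& c=3/10.\end{cases} \tag{12}
$$

*The quadrature error.* We use the following classical estimate (Trefethen and Weideman (2014), Theorem 5.1, with half-width $1$ and step $1/2$). Suppose that $F$ is analytic in the strip $|\operatorname{Im}z|<1$, tends to zero uniformly there as $|z|\to\infty$, and satisfies $\int|F(t+iy)|\,dt\le M$ for all $|y|<1$. Then

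$$
\Big|\frac12\sum_{k\in\mathbf Z}F(k/2)-\int_{-\infty}^\infty F\,dt\Big|\le\frac{2M}{e^{4\pi}-1}. \tag{13}
$$

To verify these conditions, write the entire function $G$ as

$$
G(z)=\int\phi(z-s)P(S\le s)\,ds .
$$

For real $t$, let $V$ have the density $\phi(t-s)P(S\le s)/G(t)$ in $s$. By (8) and part (i), $\operatorname{Var}V=1+h'(t)\le1$. Since $\phi(x+iy)=\phi(x)e^{y^2/2}e^{-ixy}$, we obtain for $|y|<1$

$$
\frac{|G(t+iy)|}{e^{y^2/2}G(t)}=|Ee^{iyV}|\ge E\cos\big(y(V-EV)\big)\ge1-\frac{y^2}2>\frac12 .
$$

Also $|g(t+iy)|\le e^{y^2/2}g(t)$. Thus $F$ is analytic in the strip, and $|F(t+iy)|\le2\sqrt e\,F(t)$.

Consequently (13) applies with $M=2\sqrt e\,A_c$, and its right side is less than $3\cdot10^{-5}A_c$. With (12), this yields

$$
A_0<\frac{0.90331}{1-3\cdot10^{-5}}<0.904,\qquad
A_{3/10}<\frac{0.70174}{1-3\cdot10^{-5}}<0.702 .\qquad\square
$$
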